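# ODD MINIMUM CUT-SETS BY A SINGLE INDUCTION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Padberg and Rao: in an undirected graph with nonnegative edge-weights and a positive even number of odd nodes, a lightest odd edge of the Gomory-Hu tree defines an odd minimum cut-set. The proof is one induction along the Gomory-Hu algorithm, with one use of submodularity. It does not assume that the algorithm is correct. That fact, on which the earlier proofs rest, comes out as the special case of two odd nodes.

**0. Introduction.** Let $G=(V,E)$ be a finite undirected graph with nonnegative edge-weights, in which a positive even number of nodes are labelled odd. A cut-set is odd if each of its sides contains an odd number of these nodes. The odd minimum cut-set problem asks for an odd cut-set of least capacity. Padberg and Rao [5, Theorem 1.1] showed that one can be read off the tree which the algorithm of Gomory and Hu [3] builds on the odd nodes. They used this to identify violated blossom constraints in $b$-matching problems.

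Their proof combines an uncrossing lemma with the Gomory-Hu theorem, which says that every edge of the tree defines a minimum cut-set between its ends. The shortest deduction from that theorem known to us is Rizzi's [6], reproduced in [4]; see also [8, Chapter 29]. By a parity count, every odd cut-set separates the ends of some odd edge of the tree, and so weighs at least as much as that edge. This takes a few lines, and we do not improve on it for a reader who takes the Gomory-Hu theorem as given. But that theorem contains nearly all of the work. Written out in full, the proof has three parts:

(i) an uncrossing argument, which justifies the shrinking of nodes;

(ii) a proof that each tree edge remains minimum for its ends, although later steps change those ends;

(iii) the parity count in the finished tree.

Parts (i) and (ii) can be found in [8, §15.4]. DeVos, Rogers and Wesolek [1] have recently replaced (ii) by an argument about minimum weight bases of the cut space.

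We keep one uncrossing step and replace both (ii) and (iii) by a single observation. If a minimum cut-set between $s$ and $t$ is too heavy to be the answer, then switching the labels of $s$ and $t$ changes its parity and leaves that of every lighter cut-set alone. Only the first step of the algorithm has to be examined.

The closest earlier argument is the analysis of another algorithm, also due to Rizzi [7], which builds no tree. It computes a minimum cut-set between two odd nodes. If this is even, it recurses on the two sides; if it is odd, it records it and merges the two nodes. Our division into two cases is Rizzi's, and our even case is the standard uncrossing found in [5] and [7]. The difference lies in the odd case. We change the labels instead of the graph, and prove the statement for all labellings of the terminals at once. This lets the induction follow the unmodified Gomory-Hu algorithm.

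In §1 we prove the theorem for every tree that the algorithm can produce. In §2 we read off the Gomory-Hu theorem, and check that cut-trees obtained by other means are covered too. In §3 we note two extensions.

**1. Odd minimum cut-sets.** Let $c_e\geq 0$ for $e\in E$. We do not require $G$ to be connected. For $W\subseteq V$ let $c(W)$ be the capacity of the cut-set $(W:V-W)$, the total weight of the edges with exactly one end in $W$. Then $c(W)=c(V-W)$, and comparing the contributions of each edge to the two sides gives

$$c(U\cap M)+c(U\cup M)\leq c(U)+c(M). \tag{1.1}$$

A set *separates* two nodes if it contains exactly one of them. To *shrink* a set is to replace it by one new node, keeping the edges that leave it. The cut-sets of the shrunk graph are those of $G$ that do not split the set, and they keep their capacities.

Given a nonempty set $T\subseteq V$ of *terminals*, the Gomory-Hu algorithm builds a tree $G_T$. Its nodes, which we call *classes*, partition $V$ and contain one terminal each. If $|T|=1$, the only class is $V$. Otherwise:

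*Step 1.* Choose distinct $s,t\in T$ and a set $M$ of least capacity with $s\in M$, $t\notin M$.

*Step 2.* Form $G^1$ from $G$ by shrinking $V-M$, and $G^2$ by shrinking $M$. Apply the algorithm to $G^1$ with terminals $T\cap M$ and to $G^2$ with terminals $T-M$.

*Step 3.* Join the two trees by an edge between the classes containing the two new nodes, and erase these two nodes.

All choices are arbitrary. (This is the procedure of [3] and [5] written recursively: $G^1$ and $G^2$ are the condensed graphs in which the two halves of a class are split further.)

Removing an edge of $G_T$ divides the classes, and hence $V$, into two parts. We call these two subsets of $V$ *tree sets*. Their common capacity is the *weight* of the edge. Step 3 attaches each tree at the place of the node that stood for it. Hence $M$ is a tree set of $G$, and so is every tree set of $G^1$ or $G^2$ that avoids the new node.

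For $Q\subseteq V$, call $W$ *$Q$-odd* or *$Q$-even* according to the parity of $|W\cap Q|$. When $|Q|$ is even, a set and its complement have the same parity.

LEMMA 1.1. *Let $G_T$ be any tree produced by the algorithm, and let $Q\subseteq T$ have even cardinality. For every $Q$-odd set $U\subseteq V$ there is a $Q$-odd tree set $W$ with $c(W)\leq c(U)$.*

PROOF. We use induction on $|T|$, for all $G$, $Q$ and $U$. If $|T|=1$, then $Q$ is empty and no set is $Q$-odd. Otherwise let $s,t,M$ be as in Step 1.

*Case 1. $M$ is $Q$-even.* One of $U\cap M$ and $U-M$ is $Q$-odd. By the symmetry between $(s,M)$ and $(t,V-M)$, assume it is $U\cap M$. Then $M-U$ is $Q$-odd as well, so we may replace $U$ by $V-U$ if necessary and assume $t\notin U$. Now $U\cup M$ separates $s$ and $t$, so $c(U\cup M)\geq c(M)$, and (1.1) gives

$$c(U\cap M)\leq c(U).$$

Apply the induction hypothesis to $G^1$, $Q\cap M$ and $U\cap M$. Of the resulting tree set and its complement in $G^1$, the one contained in $M$ is the required $W$.

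*Case 2. $M$ is $Q$-odd.* If $c(M)\leq c(U)$, take $W=M$. Otherwise no set of capacity at most $c(U)$ separates $s$ and $t$. Every such set therefore has the same parity for $Q$ as for the symmetric difference $Q'=Q\,\triangle\,\{s,t\}$, which is again an even subset of $T$. But $M$ is $Q'$-even, so Case 1 applied to $Q'$ and $U$ gives the required $W$. ∎

THEOREM 1.1 (Padberg and Rao). *Let $G$ have nonnegative edge-weights, and let its set $T$ of odd nodes be nonempty and of even cardinality. Let $G_T$ be any tree produced by the Gomory-Hu algorithm. Call an edge of $G_T$ odd if its removal leaves two subtrees with an odd number of classes each. Then odd edges exist, and every odd edge of least weight defines an odd minimum cut-set of $G$.*

PROOF. Each class contains one odd node, so the $T$-odd tree sets are exactly the sides of the odd edges. Odd cut-sets exist, since a single odd node defines one. Apply Lemma 1.1 with $Q=T$ and with $U$ a side of an odd minimum cut-set. ∎

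The algorithm solves one ordinary minimum cut-set problem for each edge of the tree. Thus $|T|-1$ such problems suffice, as in [5].

EXAMPLE. Let $G$ be the star with weights $c_{12}=3$, $c_{23}=2$, $c_{24}=1$. Take $Q=T=\{1,2,3,4\}$ and $U=\{4\}$. Suppose the algorithm first separates 1 from 2. The set $\{1\}$ is $Q$-odd but heavier than $U$, so $Q$ becomes $\{3,4\}$. Suppose it next separates 3 from 2. The set $\{3\}$ is again $Q$-odd and too heavy, so $Q$ becomes $\{2,4\}$. The last step separates 4 from 2 and finds $\{4\}$. Node 2 has lost its odd label and regained it while remaining a terminal throughout. This is why the lemma distinguishes $Q$ from $T$. The switching takes place only in the proof; the algorithm never looks at $Q$.

**2. Ordinary minimum cut-sets and cut-trees.** Consider any tree whose classes partition $V$ and contain one terminal each. It is called a *cut-tree* if each of its edges defines a minimum cut-set of $G$ between the terminals at its two ends. This property was not used in §1. It follows from Lemma 1.1.

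COROLLARY 2.1 (Gomory and Hu). *Let $G_T$ be produced by the algorithm and let $u,v$ be distinct terminals. A lightest edge on the path between their classes defines a minimum cut-set of $G$ separating $u$ and $v$. In particular, $G_T$ is a cut-tree.*

PROOF. Take $Q=\{u,v\}$ in Lemma 1.1. The $Q$-odd sets are those that separate $u$ and $v$, and the $Q$-odd tree sets are the sides of the edges on the path. ∎

So the cut-set of Theorem 1.1 is also an ordinary minimum cut-set between two odd nodes, as noted in [5]. The theorem is often stated for an arbitrary cut-tree, however it was found. That form is covered as well.

PROPOSITION 2.1. *Every cut-tree is produced by some run of the algorithm. Hence Lemma 1.1 and Theorem 1.1 hold for every cut-tree with terminal set $T$.*

PROOF. We use induction on $|T|$, the case $|T|=1$ being trivial. Take an edge of the cut-tree. Let $s,t$ be the terminals at its ends and $M$ its side containing $s$. This is a permitted choice in Step 1. Remove the edge, add the new node of $G^1$ to the class of $s$, and add the new node of $G^2$ to the class of $t$. Every remaining edge defines the same cut-set as before. It is still minimum for its ends, because shrinking creates no new cut-sets. The two subtrees are therefore cut-trees of $G^1$ and $G^2$. By induction Step 2 can produce them, and Step 3 then restores the given tree. ∎

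**3. Concluding remarks.** The reductions of constraint identification for $b$-matchings in [5, §§2–3], with and without upper bounds, need only a method for finding an odd minimum cut-set. They apply unchanged.

We have used only the symmetry of $c$ and inequality (1.1). The proofs therefore hold for any symmetric submodular function, if shrinking a set means restricting the function to the sets that do not split it. That cut-trees exist in this generality is known; see Goemans and Ramakrishnan [2], who also minimize over families more general than the odd sets.

The proof of Lemma 1.1 also works for labels $q_v$ in an abelian group that vanish outside $T$ and sum to zero. Read "odd" as "of nonzero total label". Case 1 is unchanged, with the labels restricted to $M$ in the induction. In Case 2, subtract the total label of $M$ from $q_s$ and add it to $q_t$.
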